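# On Error Bounds for Approximate Aggregate Nearest Neighbor Queries: A Counterexample and a Short Corrected Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the main guarantee for SPRinT, the framework of Wang, Amer-Yahia, Lakshmanan and Cheng for aggregating over the neighbors of a query object. Their Theorem 1 bounds the error of AVG and VAR queries. **That theorem is false as stated, so it cannot be proved at full strength.** We give an instance on which its bound fails with probability above 0.9999, and show that no algorithm with the same oracle budget can satisfy it. We then prove a corrected bound for the unmodified algorithm. The main change is that a free tolerance in the original formula becomes an estimate of the number of misclassified objects. The proof treats AVG and VAR together and uses only Hoeffding's inequalities for sampling without replacement.

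## 1 Introduction

Suppose a clinician wants the mean heart rate of the patients who resemble a given one. An expensive *oracle* model decides resemblance, and a cheap *proxy* model imitates it. Wang et al. [1] call such a question an Aggregation Query over Nearest Neighbors (AQNN). Their algorithm SPRinT-V samples the data, calls the oracle on a smaller pilot sample, and uses the pilot to choose a cutoff on proxy distance.

**Objectives and Challenges.** An analysis of this method must control (**O1**) the error from sampling and (**O2**) the error from selecting the wrong neighbors. O1 is routine for AVG, but VAR is not linear in the data. For O2, the pilot serves both to choose the cutoff and to assess it. Moreover, a large pilot can measure the quality of the proxy but cannot ensure that any cutoff is good.

**Our Contributions.**

- We disprove Theorem 1 of [1] for both AVG and VAR (§3.1).
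- We prove a corrected bound in four short steps, and derive a version under the original sample sizes (§3.2).
- We add brief results for percentage and SUM queries (§3.3).

§4 discusses related work and §5 concludes. All proofs are in the Appendix.

## 2 Problem Studied

### 2.1 Aggregation Queries over Nearest Neighbors

Fix a finite dataset $D$, a query target $q$ and a radius $r$. For $X\subseteq D$, let $ON_X$ be the set of objects in $X$ whose oracle distance to $q$ is at most $r$. Each object has a known value $v(x)\in[a,b]$, where $a<b$.

For nonempty $X$, $\mathrm{agg}(X)$ is the mean (AVG) or the variance (VAR, with divisor $|X|$) of its values. The true answer is $\mathrm{agg}_D=\mathrm{agg}(ON_D)$.

SPRinT-V draws a uniform $s$-subset $S$ of $D$ and a uniform $s_p$-subset $S_p$ of $S$. It selects a set $A\subseteq S$ and returns $\mathrm{agg}(A)$. The set $A$ comes from the subroutine PQE-PT, which returns a **prefix** of $S$ in order of proxy distance [3, Algorithms 1–2]. Ties are broken in a fixed order. We use no other property of the algorithm.

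**Table 1: Table of Notations.**

| Notation | Description |
|---|---|
| $W$ | $b-a$ for AVG, and $(b-a)^2$ for VAR |
| $\rho$ | the neighborhood density $\lvert ON_S\rvert/s$ |
| $m_S$ | the larger of $\lvert A\setminus ON_S\rvert$ and $\lvert ON_S\setminus A\rvert$ |
| $m_p$ | the same maximum, counting only objects of $S_p$ |
| $\alpha,\ z$ | the failure probability $\alpha\in(0,1)$, and $z=\ln(12/\alpha)$ |

The count $m_p$ is available without further oracle calls.

### 2.2 Problem Statement

In this notation, the theorem under study reads as follows.

**Claim V** ([1, Theorem 1]). *For $\omega_S,\lambda>0$,*

$$\Pr\big[\,|\mathrm{agg}(A)-\mathrm{agg}_D|\le\omega_S+\omega_{NN}\,\big]\ge1-\alpha, \tag{1}$$

*provided that*

$$s\ge\frac{W^2\ln(2/\alpha)}{2\rho\,\omega_S^2},\qquad s_p\ge\frac{32\ln(2/\alpha)}{\lambda^2}. \tag{2}$$

*Here $\omega_{NN}=2W\lambda/|ON_S|$ for AVG, and $\omega_{NN}=W(3\lambda+\lambda^2)/|ON_S|$ for VAR.*

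In [1], $\lambda$ is a tolerance on the difference between the F1 scores on $S$ and on $S_p$. Since $\rho$ is random, one may read (1) with or without conditioning on $|ON_S|$. Our counterexamples refute both readings.

## 3 Our Solution

We first show why Claim V fails (§3.1). We then correct it (§3.2) and turn to the other aggregates (§3.3).

### 3.1 Objectives and Challenges

Claim V assumes nothing about the proxy. Yet with the pilot size fixed, its error bound tends to zero as $s$ grows. This fails already at ordinary parameter values.

**Theorem 1 (Failure of Claim V).** *Let $[a,b]=[50,120]$, $\alpha=0.05$, $\lambda=1/2$, $|D|=10{,}000$, $s=2000$ and $473\le s_p\le s$. For each of AVG and VAR there are an instance and an $\omega_S$ with the following property. With probability above $0.9999$, (2) holds and every nonempty prefix $A$ has error greater than $\omega_S+\omega_{NN}$.*

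An empty prefix gives no answer. The theorem allows $S_p=S$, where the two F1 scores coincide. So treating their closeness as a hypothesis does not rescue the claim. Neither does a different selection rule.

**Theorem 2 (Failure for Every Algorithm).** *Fix $\alpha<1/3$, $\lambda>0$, and any $s_p$ allowed by (2). Consider any algorithm for AVG or VAR, possibly adaptive and randomized, that makes at most $s_p$ oracle calls. For some instance and some $s,\omega_S$ satisfying (2), its error exceeds $\omega_S+\omega_{NN}$ with probability at least $1/3$.*

### 3.2 Theoretical Analysis

**Key insight.** A difference of variances is a convex combination of two differences of means, so VAR reduces to AVG. Also, the false positives of all prefixes form a chain under inclusion, and so do the false negatives. A geometric series therefore controls every cutoff at once.

**Theorem 3 (Corrected Error Bound for Value-Sensitive Queries).** *Condition on any value $|ON_S|\ge1$. With probability at least $1-\alpha$, every nonempty prefix $A$ of $S$ satisfies*

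$$|\mathrm{agg}(A)-\mathrm{agg}_D|\ \le\ W\sqrt{\frac{z}{2\rho s}}\ +\ \frac{2W\,(m_p+z)}{\rho\,s_p}. \tag{3}$$

*In particular, if $s\ge W^2z/(2\rho\,\omega_S^2)$, any nonempty output of SPRinT-V obeys the bound in (1) with*

$$\omega_{NN}=\frac{2W\Lambda}{|ON_S|},\qquad \Lambda=\frac{s}{s_p}\,(m_p+z).$$

Thus the formulas of Claim V become valid when $\lambda$ is replaced by the count $\Lambda$, and $\ln(2/\alpha)$ by $\ln(12/\alpha)$. No condition on $s_p$ is needed. Alternatively, one can keep the original hypotheses and change only $\omega_{NN}$.

**Corollary 4 (Original Sample Sizes).** *Condition on any value $|ON_S|\ge1$ for which (2) holds. With probability at least $1-\alpha$, every nonempty prefix obeys the bound in (1) with*

$$\omega_{NN}=W\left(\frac{2m_p}{\rho s_p}+\frac{\lambda}{\sqrt\rho}\right).$$

Neither part of the last term in (3) can be omitted. The instance of Theorem 1 shows that the term in $m_p$ is needed. The instance of Theorem 2 shows that a term of order $1/s_p$ is needed even when $m_p=0$ (see A.2).

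**Practical Implications.** Take heart rates in $[50,120]$, with $\alpha=0.05$, $\rho=0.8$, $s=2000$ and $s_p=1200$. Then (3) bounds the AVG error by $3.7+0.146\,m_p$ bpm. Up to ten pilot mistakes of each kind therefore certify an error below $5.2$ bpm.

At these sizes, averaging the roughly 960 true neighbors in the pilot has a better Hoeffding bound, about $3.1$ bpm. The bound (3) improves on this only when $s$ is much larger than $s_p$ and $m_p$ is small compared with $\sqrt{\rho s_p}$.

### 3.3 Count-Sensitive and SUM Queries

Wang et al. observe that false positives and false negatives cancel in a count. Let $p=|ON_D|/|D|$ be the true percentage. Call a prefix *balanced* if $|A\cap S_p|=|ON_{S_p}|$. Such a prefix always exists. Probabilities in this subsection are unconditional.

**Theorem 5 (Error Bound for Balanced Prefixes).** *Suppose $s\ge\ln(2/\alpha)/(2\omega_S^2)$ and $s_p\ge2\ln(2/\alpha)/\omega_{NN}^2$. With probability at least $1-\alpha$, every balanced prefix satisfies $\big||A|/s-p\big|\le\omega_S+\omega_{NN}$.*

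This is the PCT conclusion of [1, Theorem 2], with the same sample size and without the factor $\rho^{-2}$ in the pilot size. It does not prove that theorem for SPRinT-C itself, whose output need not be balanced. The stopping test of SPRinT-C also passes when precision and recall are both zero, and its last call chooses a fresh cutoff.

**Corollary 6 (Error Bound for SUM).** *Let $w=\max(b,0)-\min(a,0)$. With probability at least $1-\alpha$, every prefix satisfies*

$$\left|\frac{|D|}{s}\sum_{x\in A}v(x)-\sum_{x\in ON_D}v(x)\right|\le|D|\,w\left(\sqrt{\frac z{2s}}+\frac{2(m_p+z)}{s_p}\right).$$

We neither prove nor refute Theorems 2 and 3 of [1] as printed.

## 4 Related Work

**Approximate Query Processing.** Proxy-assisted selection with precision or recall targets is studied in [3, 6], and aggregation under expensive predicates in [7]. Choosing a classifier threshold for the purpose of counting is a theme of Forman [12].

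The closest work is [1] and its first version [2]. We take from them the split into sampling and selection error, the use of Hoeffding's inequality for the former, and the idea of balancing mistakes.

The text of [1] available to us does not include its appendix, so we compare with the proof for AVG in [2]. That proof estimates precision and recall separately and combines them by the mean value theorem. Two of its steps fail:

- Its Eq. (9) divides the rates $1-\text{precision}$ and $1-\text{recall}$ by $|ON_S|$, although they are already normalized.
- Its Eq. (15) drops the shortfall of the pilot F-score from 1. This lowers a sample size that was meant to be sufficient.

Our proof works with counts and needs no F-score. Our counterexamples concern the statement in [1] and do not depend on how it was argued.

**Uniform Bounds from Samples.** Step 4 below has the form of the simultaneous bounds of Katsevich and Ramdas [8] along nested sets, which they prove with martingales. Passing to the smallest bad member of a chain is a standard device in learning theory [9]. Fast rates without replacement are known in much greater generality [10].

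Step 3 is the usual total variation bound, and Theorem 2 is a standard indistinguishability argument (compare [11]). We claim no novelty for these tools or for the elementary identity in Step 1. Our contribution is the refutation and the corrected guarantee.

## 5 Conclusion

The stated guarantee for SPRinT-V fails because it contains no measure of how many objects are misclassified. Once the pilot's mistakes enter the bound, a short argument covers AVG and VAR at every cutoff. The result gives an error certificate for the existing algorithm.

## Appendix

Write $\bar f(X)$ for the mean of $f$ over $X$. We use two facts of Hoeffding [4], also stated in [5, Lemma 1.1, Proposition 1.2 and Lemma 1.3]. Let $T$ be a uniform $k$-subset of a finite set $X$, and let $f$ take values in an interval of length $L$.

**(H1)** If $\varphi$ is continuous and convex, then $\mathbb E\,\varphi\big(\sum_{x\in T}f(x)\big)\le\mathbb E\,\varphi\big(\sum_{i=1}^kf(x_i)\big)$, where the $x_i$ are independent and uniform in $X$.

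**(H2)** For real $h$, $\mathbb E\exp\big(h(\bar f(T)-\bar f(X))\big)\le\exp\big(h^2L^2/(8k)\big)$. Hence $\Pr\big[|\bar f(T)-\bar f(X)|\ge t\big]\le2\exp(-2kt^2/L^2)$ for $t>0$.

### A.1 Proof of Theorem 1

Embed the objects on a line, with $q$ at $0$ and $r=1$, and fix any $\varepsilon\in(0,1)$. Four fifths of the objects lie at $1$ under both models, so they are neighbors. The rest are *decoys*, at $1+\varepsilon$ under the oracle and $1-\varepsilon$ under the proxy.

By (H2), $0.75\le\rho\le0.85$ with probability at least $1-2e^{-10}>0.9999$. Assume this event, so that $|ON_S|\ge1500$. The pilot condition holds because $128\ln40<473$. Decoys come first in proxy order, so neighbors form a fraction at most $\rho\le0.85$ of any nonempty prefix.

*AVG.* Give neighbors the value $50$ and decoys the value $120$, and set $\omega_S=5$. The lower bound on $s$ in (2) is at most $4900\ln40/37.5<483$. Also $\omega_{NN}\le70/1500<0.05$. Every nonempty prefix has error at least $70\cdot0.15=10.5>5.05$.

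*VAR.* Give half the neighbors the value $50$ and half the value $120$, so that $\mathrm{agg}_D=1225$. Give decoys the value $85$, and set $\omega_S=175$. The lower bound on $s$ in (2) is at most $784\ln40/1.5<1929$. Also $\omega_{NN}\le1.75\cdot4900/1500<6$.

The variance of a prefix is at most its mean of $(v-85)^2$, which is at most $0.85\cdot1225$. Its error is therefore at least $183.75>181$. ∎

### A.2 Proof of Theorem 2

Put $k=s_p$ and $[a,b]=[0,1]$. Take $S=D$, with $s$ a multiple of $4k$. Give half the objects the value $0$ and half the value $1$, and make all proxy embeddings equal.

In instance $I$, every object is a neighbor. For a set $H$ of $s/(4k)$ objects of value $1$, instance $I_H$ moves the oracle embeddings of $H$ outside the radius and changes nothing else.

The mean and variance are $1/2$ and $1/4$ in $I$. In $I_H$ they are $1/2-\delta$ and $1/4-\delta^2$, where $\delta=1/(8k-2)$. Set $\omega_S=\delta^2/4$. All these instances have $\rho\ge3/4$, so for large $s$ condition (2) holds and $\omega_{NN}<\delta^2/4$. No answer is then acceptable for both $I$ and $I_H$.

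Fix the algorithm's random choices, and consider its at most $k$ oracle calls on $I$. A uniformly random $H$ contains any given object with probability at most $1/(2k)$. So $H$ avoids all the calls with probability at least $1/2$, and then the run on $I_H$ is identical.

If the algorithm fails on $I$ with probability $\beta$, its average failure probability on $I_H$ is thus at least $(1-\beta)/2$. One of these two numbers is at least $1/3$. ∎

For the remark after Corollary 4, take $A=S$ in $I_H$. The pilot misses $H$ with probability at least $3/4$. Then $m_p=0$, but the AVG error is $1/(8s_p-2)$, however large $s$ is.

### A.3 Proof of Theorem 3

Replace $v$ by $u=(v-a)/(b-a)\in[0,1]$. This divides all errors by $W$, so we may take $W=1$. Put $n=|ON_S|=\rho s$.

**Step 1: Reduction to means.** For nonempty sets $X,Y$, write $\Delta f=\bar f(X)-\bar f(Y)$ and $c=(\bar u(X)+\bar u(Y))/2\in[0,1]$. Then

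$$\mathrm{VAR}(X)-\mathrm{VAR}(Y)=\Delta(u^2)-2c\,\Delta u=(1-c)\,\Delta(u^2)+c\,\Delta\big((1-u)^2\big).$$

Let $\mathcal F=\{u\}$ for AVG and $\mathcal F=\{u^2,(1-u)^2\}$ for VAR. These functions take values in $[0,1]$, and in both cases

$$|\mathrm{agg}(X)-\mathrm{agg}(Y)|\le\max_{f\in\mathcal F}|\Delta f|. \tag{4}$$

**Step 2: Sampling error.** Given its size, $ON_S$ is a uniform $n$-subset of $ON_D$. Apply (H2) to each $f\in\mathcal F$ and use (4). Except with probability $4e^{-z}$,

$$|\mathrm{agg}(ON_S)-\mathrm{agg}_D|\le\sqrt{z/(2n)}. \tag{5}$$

**Step 3: Selection error.** Let $M=\max(|A|,n)$. The uniform distributions on $A$ and on $ON_S$ have common mass $|A\cap ON_S|/M=1-m_S/M$. So their means of any $[0,1]$-valued function differ by at most $m_S/M$. By (4),

$$|\mathrm{agg}(A)-\mathrm{agg}(ON_S)|\le m_S/n. \tag{6}$$

**Step 4: The pilot bounds $m_S$.** Fix $S$ and put $\theta=s_p/s$. For a fixed $E\subseteq S$ and an integer $i\ge0$, Markov's inequality and (H1) with $\varphi(x)=2^{-x}$ give

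$$\Pr\big[|E\cap S_p|\le i\big]\le2^i\,\mathbb E\,2^{-|E\cap S_p|}\le2^i\Big(1-\frac{|E|}{2s}\Big)^{s_p}\le2^ie^{-\theta|E|/2}.$$

As $A$ ranges over the prefixes, the sets $A\setminus ON_S$ form one chain and the sets $ON_S\setminus A$ form another. Neither chain depends on the pilot. In either chain, let $E_i$ be the smallest member with $\theta|E_i|>2(i+z)$, if there is one.

Suppose some member $E$ has $\theta|E|>2(|E\cap S_p|+z)$. With $i=|E\cap S_p|$ we have $E_i\subseteq E$, and hence $|E_i\cap S_p|\le i$. The probability that this happens for some $i$ is at most

$$\sum_{i\ge0}2^ie^{-i-z}=\frac{e^{-z}}{1-2/e}<4e^{-z}.$$

Applying this to both chains, we find that, except with probability $8e^{-z}$, every prefix satisfies

$$m_S\le2(m_p+z)/\theta. \tag{7}$$

The total failure probability is at most $12e^{-z}=\alpha$. Since $\theta n=\rho s_p$, combining (5), (6) and (7) gives (3). ∎

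### A.4 Proof of Corollary 4

Put $x=\lambda/\sqrt\rho$. The error never exceeds $W$, so assume $x\le1$. Since $z\le4\ln(2/\alpha)$, condition (2) gives $\rho s\ge\rho s_p\ge8z/x^2$. Therefore

$$\sqrt{\frac z{2\rho s}}+\frac{2z}{\rho s_p}\le\frac x4+\frac{x^2}4\le x,$$

and (3) gives the result. ∎

### A.5 Proof of Theorem 5

Put $\omega=\omega_S+\omega_{NN}$ and $\ell=\ln(2/\alpha)$. Let $k$ be the least integer above $s(p+\omega)$. If $k>s$, no prefix overshoots. Otherwise let $E$ be the prefix of length $k$, and let $g=\mathbf 1_E-\mathbf 1_{ON_S}$, which takes values in $[-1,1]$.

A balanced prefix with $|A|/s>p+\omega$ contains $E$, and this forces $\bar g(S_p)\le0$. Since $\bar g(S)=k/s-\rho>p+\omega-\rho$, it follows that

$$Z:=(\rho-p)+\big(\bar g(S)-\bar g(S_p)\big)>\omega.$$

Apply (H2) first to $S_p$ given $S$, and then to $S$:

$$\mathbb E\,e^{hZ}\le\exp\Big(\frac{h^2}{8s}+\frac{h^2}{2s_p}\Big)\le\exp\Big(\frac{h^2(\omega_S^2+\omega_{NN}^2)}{4\ell}\Big)\le\exp\Big(\frac{h^2\omega^2}{4\ell}\Big).$$

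Markov's inequality with $h=2\ell/\omega$ gives $\Pr[Z>\omega]\le e^{-\ell}=\alpha/2$.

For undershooting, take $k$ to be the greatest integer below $s(p-\omega)$. If $k<0$, no prefix undershoots. Otherwise a balanced prefix that undershoots lies inside $E$, which forces $Z<-\omega$. This also has probability at most $\alpha/2$. ∎

### A.6 Proof of Corollary 6

Apply (H2) to $v\cdot\mathbf 1_{ON_D}$, whose values lie in an interval of length $w$. Except with probability $2e^{-z}$, the quantity $\frac{|D|}{s}\sum_{ON_S}v$ is within $|D|\,w\sqrt{z/(2s)}$ of the true sum.

The sums of $v$ over $A\setminus ON_S$ and over $ON_S\setminus A$ both lie in $[m_S\min(a,0),\ m_S\max(b,0)]$. So the sums over $A$ and over $ON_S$ differ by at most $w\,m_S$. Now apply (7), whose proof holds for every $S$. The total failure probability is at most $10e^{-z}<\alpha$. ∎
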